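\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\wt}{\widetilde}

\title[Beyond beta-Riesz]{Beyond beta-Riesz: the beta independence property on symmetric cones with discontinuous multiplication algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X,Y$ be independent random variables in the unit interval of an irreducible symmetric cone of rank $r\ge2$, and let $w,\wt w$ be multiplication algorithms. Ko\l odziejek asked whether independence of $U=e-w(X)Y$ and $V=\wt w(U)^{-1}(e-X)$ can characterize laws other than beta and beta-Riesz. We show that it can if discontinuous algorithms are allowed.

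For the algorithms given by the spectral decomposition, we find all solutions that have almost everywhere positive densities and in which the law of $Y$ is invariant under the stabilizer of the Jordan frame. They are beta laws for $r\ge4$ and for real $3\times3$ matrices. On the remaining cones there is an extra continuous parameter: the eigenvalues form Jacobi ensembles with an arbitrary index $\beta>r-2$.

Without invariance, on every cone other than those of real symmetric and $2\times2$ complex Hermitian matrices, we construct a homogeneous algorithm whose solutions depend on an arbitrary function. In contrast, homogeneous Borel algorithms give no new laws when $X,Y,U,V$ all have continuous, strictly positive densities.
\end{abstract}
\maketitle

\section{Introduction}

For independent non-degenerate $X,Y$ in $(0,1)$, independence of $1-XY$ and $(1-X)/(1-XY)$ forces $X$ and $Y$ to be beta distributed. This was obtained for regular densities in \cite{Wes}, but it holds for arbitrary densities \cite{LM} and even without densities \cite{SW}. We study how much of this robustness survives for matrices.

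Let $\Omega$ be an irreducible symmetric cone of rank $r$ and dimension $n$, with unit $e$, and let $\D=\Omega\cap(e-\Omega)$. A \emph{multiplication algorithm} assigns to each $x\in\Omega$ a linear automorphism $w(x)$ of $\Omega$ with $w(x)e=x$. Given two algorithms, put $g(x)=w(x)^{-1}$, $\wt g(x)=\wt w(x)^{-1}$ and
\begin{equation}\label{UV}
U=e-w(X)Y,\qquad V=\wt g(U)(e-X).
\end{equation}
Ko\l odziejek \cite{K} considered algorithms that (A) are homogeneous of degree one, (B) are continuous at $e$, (C) make $x\mapsto g(x)e$ a surjection of $\Omega$, and (D) are differentiable. He proved that if $X,Y$ are independent with continuous, strictly positive densities on $\D$, and $U,V$ are independent, then
\begin{equation}\label{old}
\begin{split}
f_X(x)&\propto(\det x)^{n/r}\exp\{h_1(x)+h_3(x)+h_2(e-x)\},\\
f_Y(y)&\propto\exp\{h_3(w(e)y)+h_1(e-w(e)y)\}.
\end{split}
\end{equation}
Here the $h_i$ are continuous, $h_1,h_3$ solve $h(x)+h(w(e)y)=h(w(x)y)$, and $h_1,h_2$ solve the same equation for $\wt w$. The square root algorithm gives beta laws and the Cholesky algorithm gives beta-Riesz laws. It is asked in \cite{K} whether some algorithm characterizes anything else.

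We consider a third classical way of normalizing a matrix, the one used in principal component analysis. If $x=O\Lambda O^\top$ with ordered eigenvalues, let
\[
w(x)y=O\Lambda^{1/2}y\Lambda^{1/2}O^\top .
\]
This \emph{spectral algorithm} is discontinuous at $e$. Our main result, Theorem~\ref{main}, solves the characterization problem for it under two assumptions: the densities are positive almost everywhere, and the law of $Y$ is insensitive to the choice of phases of the eigenvectors. The second assumption is empty for real $2\times2$ matrices.

The answer depends on the cone. For $r\ge4$, and for real $3\times3$ matrices, only beta laws occur. On the Lorentz cones, and for $3\times3$ complex, quaternionic and octonionic matrices, a larger family is characterized. In it the exponent $\beta$ of eigenvalue repulsion, normally fixed by the underlying algebra, can be any number greater than $r-2$.

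Without the invariance assumption, much more can happen (Theorem~\ref{wild}). On every cone of rank $r\ge2$ some homogeneous algorithm admits real-analytic densities that are not of the form \eqref{old}. Unless $\Omega$ consists of real symmetric or $2\times2$ complex Hermitian matrices, the same algorithm admits an infinite-dimensional family of solutions, in which $X$ is exactly beta and $f_Y$ lies between two constant multiples of a beta density. For comparison, a non-singular analytic map of two real variables preserves independence for at most a three-parameter family of positive continuous densities \cite{Gy}.

These examples mark a limit to improvements of \cite{K}. Theorem~\ref{pos} shows that dropping (B)--(D) produces no laws beyond \eqref{old}, as long as all four densities are continuous and strictly positive. By Theorem~\ref{wild}, in every rank $r\ge2$ one can then neither drop continuity nor weaken strict positivity to positivity almost everywhere. We make no claim about the question of \cite{K} within the class of continuous algorithms.

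The other matrix characterizations closest to ours, from \cite{HR} to the recent \cite{LPW}, also work under regularity assumptions. Some ingredients of our new laws are known in other contexts. Invariant $2\times2$ ensembles with a free index $\beta$ appear in \cite{VM}. The identity behind the rank three case is Jarlskog's formula for the determinant of a commutator \cite{Ja}. Haar measure on $U(3)$ weighted by a power of her invariant was studied in \cite{Du,DZ}. To our knowledge, the independence property of these laws and its converse are new.

As in \cite{Wes,K}, independence leads to the generalized fundamental equation of information. Its solution in \cite{KI} passes to the limit at $e$ using (B), which is not available here. We instead extend the equation to $\Omega^3$, show that its solutions are essentially invariant under shears, and obtain a first-order linear system. The dependence on the cone comes from the Lie algebra generated by that system.

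Section 2 fixes notation and Section 3 introduces the new distributions. The characterization is proved in Section 4. Section 5 treats laws without invariance.

\section{Preliminaries}

Our reference for symmetric cones is \cite{FK}. Let $\E$ be the simple Euclidean Jordan algebra of $\Omega$. Its rank is $r\ge2$ and its Peirce constant is $d$, so that $n/r=1+d(r-1)/2$. We write $\LL$ for Jordan multiplication, $\PP$ for the quadratic representation, and $x<y$ for $y-x\in\Omega$. Let $G$ be the identity component of the automorphism group of $\Omega$, and let $K$ be the stabilizer of $e$ in $G$. Multiplication algorithms are always Borel maps into $G$.

Fix a Jordan frame $c_1,\dots,c_r$ and put
\[
M=\{k\in K\colon kc_i=c_i\text{ for all }i\}.
\]
For $r\ge3$, $\E$ is the space $S_r(\KK)$ of Hermitian matrices over $\KK=\R,\C,\HH$ or (when $r=3$) $\mathbb O$, with the diagonal frame and $d=\dim\KK$. For $r=2$, the elements of $\E$ are $x=(x_0,\vec x)$ with $\vec x=(x_1,\dots,x_{d+1})$, and $K=SO(d+1)$, $M=SO(d)$. In this case we put
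\[
x_{11}=x_0+x_1,\qquad x_{22}=x_0-x_1,\qquad x_{12}=x_{21}=(x_2,\dots,x_{d+1}).
\]
For diagonal $\delta=\sum\delta_ic_i$, the map $\PP(\delta)$ multiplies $x_{ij}$ by $\delta_i\delta_j$ and commutes with $M$.

Let $\Ch$ be the set of diagonal $\lambda$ with $\lambda_1>\dots>\lambda_r>0$. Each $x\in\Omega$ can be written as $k_x\lambda(x)$ with $k_x\in K$ and $\lambda(x)\in\overline\Ch$. We call $x$ \emph{regular} if $\lambda(x)\in\Ch$; then the coset $k_xM$ is unique. Put
\[
\pi(x)=\prod_{i<j}(\lambda_i(x)-\lambda_j(x)).
\]
In the coordinates $x=k\lambda$, Lebesgue measure is proportional to $\pi(\lambda)^d\,\mathrm d\lambda\,\mathrm dk$ \cite[Theorem VI.2.3]{FK}.

A \emph{spectral algorithm} is a map
\[
w(x)=k_x\PP(\lambda(x)^{1/2})
\]
with any Borel choice of $k_x$. It satisfies
\begin{equation}\label{equiv}
g(kx)k\in Mg(x)\qquad\text{for regular $x$ and }k\in K.
\end{equation}
Since $g(x)e$ is always diagonal, spectral algorithms violate (C). Whether any algorithm does so was left open in \cite{KI}.

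Let $x\Box y=\LL(xy)+[\LL(x),\LL(y)]$. For $i\ne j$, denote by $z_{(ij)}$ the component of $z$ in the Peirce space $\E_{ij}$, and define a vector field on $\Omega$ by
\[
N_{ij}(z)=2(z_{(ij)}\Box c_j)z .
\]
By the Peirce multiplication rules \cite[Section VI.3]{FK}, $N_{ij}$ preserves $\det z$ and changes only the $i$th row and column:
\begin{equation}\label{N}
\dot z_{ii}=2|z_{ij}|^2,\qquad \dot z_{ki}=z_{kj}z_{ji}\quad(k\ne i).
\end{equation}
Moreover, $2z_{(ij)}\Box(c_i-c_j)$ belongs to the Lie algebra of $K$ and sends a diagonal $\lambda$ to $(\lambda_i-\lambda_j)z_{(ij)}$.

We need two more standard facts.
\begin{itemize}
\item[(F1)] The group $K$ of a simple subalgebra is generated by the maps $\exp[\LL(x),\LL(y)]$ with $x,y$ in that subalgebra. Hence its elements extend to elements of the group $K$ of $\E$.
\item[(F2)] If $r=3$ and $d\ge2$, every $z$ is $M$-conjugate to a matrix with $z_{12},z_{23}\ge0$ and $z_{31}\in\C$. For $d\ge4$ one can also arrange $\operatorname{Im}z_{31}\ge0$.
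\end{itemize}
For $\C$ and $\HH$, (F2) follows by conjugating with diagonal unitary matrices. For $\mathbb O$, the group $M=\mathrm{Spin}(8)$ is transitive on $S^7\times S^7$ with stabilizer $G_2$, and $G_2$ is transitive on the imaginary unit sphere \cite{Ha}.

Identities between measurable functions are meant almost everywhere, for each fixed value of any scalar or group parameter. We use freely that $f\circ A$ depends continuously, for local convergence in measure, on the invertible linear map $A$, and that a function invariant under a transitive Lie group action is constant.

\section{Probability distributions}

For $p,q>n/r-1$, the beta law $\B(p,q)$ has density proportional to $(\det x)^{p-n/r}\det(e-x)^{q-n/r}$ on $\D$. Beta-Riesz densities are obtained by replacing the powers of determinants with products of powers of principal minors. Like all densities \eqref{old}, they are continuous and strictly positive on $\D$.

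Call $\Omega$ \emph{deformable} if $r\le3$ and $d\ge r-1$. On such a cone define
\[
J(z)=\begin{cases}
z_{12},& r=2,\ d=1,\\
|z_{12}|,& r=2,\ d\ge2,\\
\operatorname{Im}(z_{12}z_{23}z_{31}),& r=3,\ d=2,\\
|\operatorname{Im}((z_{12}z_{23})z_{31})|,& r=3,\ d=4,8.
\end{cases}
\]
This function is $M$-invariant. In the last case this is because $J$ is determined by the $z_{ii}$, the $|z_{ij}|$ and $\det z$. Put $\varepsilon=-1$ if $d=r-1$, and $\varepsilon=1$ otherwise, so that $J(e-z)=\varepsilon J(z)$.

For regular $x$ and any spectral algorithm, let
\begin{equation}\label{Phi}
\Phi(x,y)=\pi(x)J(k_x^{-1}y)=\pi(x)(\det x)^{(r-1)/2}J(g(x)y).
\end{equation}

\begin{lemma}\label{sym}
For regular $x,y$ we have $\Phi(y,x)=\varepsilon\Phi(x,y)$. Consequently, if also $x,y\in\D$, then $\Phi(e-x,y)=\varepsilon\Phi(e-y,x)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is invariant under the simultaneous action of $K$, so it can be computed with $x\in\Ch$. For $r=2$ it equals $2\det(\vec x,\vec y)$ if $d=1$, and $2|\vec x\wedge\vec y|$ if $d\ge2$.

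In $S_3(\C)$ the commutator $[x,y]$ has entries $(x_{ii}-x_{jj})y_{ij}$. This gives Jarlskog's formula $\det[x,y]=-2\mathrm i\,\Phi(x,y)$. For $d=4,8$, fact (F2) moves the pair $(x,y)$ into $S_3(\C)$, and then (F1) shows that both $\Phi(x,y)$ and $\Phi(y,x)$ equal $|\det[x,y]|/2$.

The second assertion follows from the first and from $\Phi(x,e-y)=\varepsilon\Phi(x,y)$.
\end{proof}

Let $\nu=1+\beta(r-1)/2$ and $\theta>0$. On the interval $\D$ of a deformable cone define
\begin{align*}
\mathcal A_\beta(p,q)(\mathrm dx)&\propto\pi(x)^{\beta-d}(\det x)^{p-\nu}\det(e-x)^{q-\nu}\,\mathrm dx,\\
\mathcal J_{\beta,\theta}(p,q)(\mathrm dx)&\propto\theta^{1\{J(x)<0\}}|J(x)|^{\beta-d}(\det x)^{p-\nu}\det(e-x)^{q-\nu}\,\mathrm dx .
\end{align*}
The parameter $\theta$ matters only when $d=r-1$.

Let us find when these measures are finite. For $r=2$, $|J|^{\beta-d}$ is locally integrable exactly when $\beta>0$. For $r=3$ we have $|J|=|z_{12}||z_{23}||z_{31}|\sin\vartheta$, where the angle $\vartheta$ carries the weight $\sin^{d-2}\vartheta$, so the condition is $\beta>1$.

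Next, Lemma~\ref{sym} with a fixed $\mu\in\Ch$ gives
\[
|J(k\lambda)|=\pi(\lambda)\,|J(k^{-1}\mu)|/\pi(\mu).
\]
The sign of $J(k\lambda)$ likewise depends only on $k$. Hence for $\beta>r-2$ the eigenvalues under both measures have the $\beta$-Jacobi density, proportional to
\[
\pi(\lambda)^\beta\prod_i\lambda_i^{p-\nu}(1-\lambda_i)^{q-\nu}.
\]
It follows that $\mathcal J_{\beta,\theta}(p,q)$ is finite if and only if
\begin{equation}\label{range}
\beta>r-2,\qquad p,q>\beta(r-1)/2 .
\end{equation}
For such $\beta$, the condition on $p,q$ is the same for $\mathcal A_\beta(p,q)$.

For $\beta=d$ and $\theta=1$ both laws equal $\B(p,q)$. For $\beta\ne d$ their densities tend to $0$ or $\infty$ at $e/2$, so they are not beta-Riesz.

\section{Characterization for spectral algorithms}

Let $\D_0=\{(x,y)\in\Omega^2\colon x+y<e\}$. For any algorithms, $(e-X,e-U)$ is the image of $(X,Y)$, and also of $(U,V)$, under a Borel bijection $\D^2\to\D_0$ that is linear on each fibre of the first variable. Since $w(x)$ has determinant $(\det x)^{n/r}$, Fubini's theorem gives the following criterion. If $X,Y$ are independent and have densities, then $U,V$ are independent if and only if
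\begin{equation}\label{star}
\frac{f_X(e-x)f_Y(g(e-x)y)}{\det(e-x)^{n/r}}
=\frac{f_U(e-y)f_V(\wt g(e-y)x)}{\det(e-y)^{n/r}}\quad\text{on }\D_0
\end{equation}
for some densities $f_U,f_V$. These are then the densities of $U$ and $V$. We begin with the direct result.

\begin{theorem}\label{direct}
Let $\Omega$ be deformable and let $w,\wt w$ be spectral. Let $\beta>r-2$, $\theta>0$ and $p_1,p_2,p_3>\beta(r-1)/2$. If
\begin{equation}\label{new}
(X,Y)\sim\mathcal A_\beta(p_1+p_3,p_2)\otimes\mathcal J_{\beta,\theta}(p_3,p_1),
\end{equation}
then $(U,V)\sim\mathcal A_\beta(p_1+p_2,p_3)\otimes\mathcal J_{\beta,1/\theta}(p_2,p_1)$.
\end{theorem}

\begin{proof}
Put $z=e-x-y$ and $\Psi=\Phi(e-x,y)$. Insert the densities into the left side of \eqref{star}, and use \eqref{Phi} and $\det(g(u)v)=\det v/\det u$. The total exponent of $\det(e-x)$ is $\nu-n/r-(\beta-d)(r-1)/2=0$. What remains is a constant multiple of
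\begin{equation}\label{joint}
\theta^{1\{\Psi<0\}}|\Psi|^{\beta-d}(\det x)^{p_2-\nu}(\det y)^{p_3-\nu}(\det z)^{p_1-\nu}.
\end{equation}
By Lemma~\ref{sym}, the right side of \eqref{star}, with the asserted laws of $U$ and $V$, is also a multiple of \eqref{joint}. Both sides integrate to one.
\end{proof}

For the converse we write the logarithm of \eqref{star} in homogeneous form. For almost every $(x,q)\in\Omega^2$ there is $T_{x,q}\in G$ with
\[
T_{x,q}\,q=e,\qquad T_{x,q}\,x\in\Ch .
\]
It is unique up to a left factor from $M$. In this sense $T_{tx,q}=T_{x+q,q}=T_{x,q}$ for $t>0$. If $k_0\in K$ reverses the order of the frame, then $T_{x,e-x}=k_0g(e-x)$ for every spectral algorithm.

Call a $G$-invariant Borel function $F\colon\Omega^3\to\R$ \emph{admissible} if
\begin{equation}\label{adm}
F(x,y,z)=\alpha(x,y+z)+b(T_{x,y+z}\,z)=\wt\alpha(y,x+z)+\wt b(T_{y,x+z}\,z)
\end{equation}
for some $G$-invariant Borel functions $\alpha,\wt\alpha$ on $\Omega^2$ and $M$-invariant Borel functions $b,\wt b$ on $\D$.

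Admissible functions form a linear space. It contains
\[
\Lambda_x=\log\frac{\det x}{\det(x+y+z)}
\]
and the analogous functions $\Lambda_y,\Lambda_z$. On a deformable cone, extend $\Psi$ from $\{x+y+z=e\}$ by $G$-invariance. By \eqref{Phi} and Lemma~\ref{sym}, $\log|\Psi|$ and $1\{\Psi<0\}$ are admissible too.

\begin{theorem}\label{FE}
Let $F$ be admissible, with $\exp\wt b$ locally integrable on $\D$ and $\exp\wt\alpha(\cdot,e)$ locally integrable on $\Ch$. Then $F$ is a linear combination of $1,\Lambda_x,\Lambda_y,\Lambda_z$ and, if $\Omega$ is deformable, $\log|\Psi|$ and $1\{\Psi<0\}$.
\end{theorem}

The following lemma is what separates the cones. We write $E_{ij}$ for the matrix units.

\begin{lemma}\label{lie}
Let $Z$ be a positive definite $m\times m$ matrix over $\FF$. Assume either that $(m,\FF)=(2,\R)$ and $Z_{12}\ne0$, or that $(m,\FF)=(3,\C)$ and $\tau=Z_{12}Z_{23}Z_{31}\notin\R$. Then the real Lie algebra $\mathfrak h$ generated by the matrices $P_j=ZE_{jj}$ contains $\mathfrak{sl}(m,\FF)$.
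\end{lemma}

\begin{proof}
The matrix $P=P_1/Z_{11}$ is an idempotent of rank one. Put $Q=I-P$. If $A\in\mathfrak h$, then $PAQ$ and $QAP$ lie in $\mathfrak h$, because their difference is $[P,A]$ and their sum is $[P,[P,A]]$.

The matrices $PP_jQ$ and $QP_jP$ with $j\ge2$ form $\FF$-bases of the two off-diagonal blocks relative to $P$. These blocks generate $\mathfrak{sl}(m,\FF)$, which settles the real case.

For $m=3$, the same observation with $P_2$ in place of $P_1$, together with $P_2P_3P_2=|Z_{23}|^2P_2$, gives $P_2P_3,\,P_3P_2\in\mathfrak h$. We have
\[
PP_2P_3=\tau|Z_{13}|^{-2}PP_3,\qquad P_2P_3P=\tau|Z_{12}|^{-2}P_2P,
\]
and the same identities hold with $2,3$ interchanged and $\bar\tau$ in place of $\tau$. So $\mathfrak h$ also contains a non-real multiple of each basis matrix, and hence contains both blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{FE}]
Subtracting multiples of $\Lambda_x,\Lambda_y,\Lambda_z$ preserves the hypotheses. We do so several times without changing notation.

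\medskip\noindent\emph{Step 1: smoothness of increments.}
Put $\alpha_t(x,q)=\alpha(tx,q)-\alpha(x,q)$, and define $\wt\alpha_s$ in the same way. By \eqref{adm},
\begin{equation}\label{incr}
\begin{split}
F(tx,y,z)-F(x,y,z)&=\alpha_t(x,y+z),\\
F(x,sy,z)-F(x,y,z)&=\wt\alpha_s(y,x+z).
\end{split}
\end{equation}
The two dilations commute, so
\begin{equation}\label{mixed}
\alpha_t(x,sy+z)-\alpha_t(x,y+z)=\wt\alpha_s(y,tx+z)-\wt\alpha_s(y,x+z).
\end{equation}
For $s=2$ and $0<y<q$ this reads
\begin{equation}\label{stein}
\alpha_t(x,q)=\alpha_t(x,q+y)-\wt\alpha_2(y,tx+q-y)+\wt\alpha_2(y,x+q-y).
\end{equation}

We apply a standard regularity argument (cf.\ \cite{Jar}). Fix $t$. By $G$-invariance, the three terms on the right are fixed measurable functions of
\[
\PP(x^{-1/2})(q+y),\qquad \PP((tx+q)^{-1/2})y,\qquad \PP((x+q)^{-1/2})y .
\]
These are invertible affine functions of $y$ that depend smoothly on $(x,q)$. Let $(x,q)$ and $y$ range over small balls. For $C$ large and independent of $(x,q)$, each term exceeds $C$ in modulus on less than a quarter of the $y$-ball. Hence $\alpha_t$ is locally essentially bounded, and by symmetry so is $\wt\alpha_s$.

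Now integrate \eqref{stein} against a test function of $y$ and make the affine substitutions. This shows that $\alpha_t$, and likewise $\wt\alpha_s$, has a smooth version. For these versions \eqref{mixed} and \eqref{stein} hold everywhere.

Differentiating \eqref{stein} in $y$ shows that the gradient $\nabla_2\alpha_t$ in the second argument is jointly smooth in $(t,x,q)$. Since $\alpha_t(x,x)=\alpha_t(e,e)$, the function $\alpha_t-\alpha_t(e,e)$ is jointly smooth as well. Let $\phi$ be its $t$-derivative at $t=1$, and define $\wt\phi$ from $\wt\alpha_s$ in the same way.

\medskip\noindent\emph{Step 2: dilations.}
Differentiating \eqref{mixed} in $s$ and $t$ at $s=t=1$ gives
\[
\langle\nabla_2\phi(x,y+z),y\rangle=\langle\nabla_2\wt\phi(y,x+z),x\rangle .
\]
Take $x,y,z$ diagonal with sum $e$. The left side is linear in $y$ and the right side is linear in $x$, so both equal a bilinear form $\sum\kappa_{ij}y_ix_j$.

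On diagonal pairs, $\phi(x,q)=\varphi(\zeta)$ with $\zeta_i=q_i/x_i$, where $\varphi$ is a symmetric function that determines $\phi$. Thus
\[
\partial_i\varphi(\zeta)=x_i\sum_j\kappa_{ij}x_j,\qquad x_i=(1+\zeta_i)^{-1}.
\]
Equality of mixed derivatives gives $\kappa_{ij}x_ix_j^2=\kappa_{ji}x_jx_i^2$ for $i\ne j$, so $\kappa_{ij}=0$. By symmetry, $(\kappa_{ij})$ is a scalar matrix. For $F=\Lambda_z$ it is the identity matrix. After subtracting a multiple of $\Lambda_z$, we may therefore assume that $\phi$ and $\wt\phi$ are constant.

The identity $\alpha_{st}(x,q)=\alpha_s(tx,q)+\alpha_t(x,q)$ now gives $\partial_t\nabla_2\alpha_t=0$. Since $\alpha_1=0$, each $\alpha_t$ is independent of $q$, and hence constant by $G$-invariance. The same identity and measurability show that this constant is a multiple of $\log t$. The same holds for $\wt\alpha_s$.

Subtracting multiples of $\Lambda_x-\Lambda_z$ and $\Lambda_y-\Lambda_z$, we make $F$ invariant under separate dilations of $x$ and $y$. By $G$-invariance it is then invariant under dilations of $z$ too.

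\medskip\noindent\emph{Step 3: shears.}
Put $\Theta(x,x+q)=\alpha(x+q,q)-\alpha(x,q)$. Apply \eqref{adm} with $(sy,tz)$ in place of $(y,z)$. By Step 2,
\begin{equation}\label{shear}
F(x+sy+tz,y,z)-F(x,y,z)=\Theta(x,x+sy+tz),\qquad s,t>0.
\end{equation}
Add to $x$ first $y+\eta z$ and then $\eta y+z$. As $\eta\downarrow0$, these pairs of increments exhaust $\Omega^2$. Hence
\[
\Theta(x,x'')=\Theta(x,x')+\Theta(x',x'')\qquad\text{for almost all }x<x'<x''.
\]
Fixing a typical $x''>je$, we get $\Theta(x,x')=h(x')-h(x)$ for $x<x'<je$. Such an $h$ is unique up to a constant, because the difference of two choices is locally constant. Letting $j\to\infty$, we obtain a single function $h$ on $\Omega$.

Since $\Theta$ is $G$-invariant, $h\circ A-h$ is constant for each $A\in G$. This constant is a measurable homomorphism $G\to\R$. The group $G$ is the product of the dilations and a connected simple Lie group, so the homomorphism is a multiple of $\log\det(Ae)$. Thus $h=\kappa\log\det+\mathrm{const}$ for some $\kappa$.

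Subtract $\kappa(\Lambda_x-\Lambda_z)$ from $F$ and let $s\to0$ in \eqref{shear}. Do the same with $x$ and $y$ interchanged. The new $F$ satisfies, for some $\sigma_0\in\R$ and all $t>0$,
\begin{equation}\label{red}
\begin{gathered}
F(x+tz,y,z)=F(x,y,z)=F(x,y+tz,z),\\
F(x,y,tz)=F(x,y,z)+\sigma_0\log t.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: separation of variables.}
The map $(A,\lambda,z)\mapsto(Ae,A\lambda,Az)$ is a submersion of $G\times\Ch\times\Omega$ onto a set of full measure in $\Omega^3$. So $G$-invariant identities may be restricted to $x=e$, $y=\lambda\in\Ch$.

We have $T_{\lambda,e}=\mathrm{Id}$ and $T_{e,\lambda}=k_0\PP(\lambda^{-1/2})$. Hence \eqref{adm} and \eqref{red} give, for $z\in\D$,
\[
F(e,\lambda,z)=\wt\alpha(\lambda,e)+\wt b(z),\qquad
F(e,\lambda,\PP(\lambda^{1/2})z)=\alpha(e,\lambda)+b(k_0z).
\]
By the last identity in \eqref{red}, the functions $b,\wt b$ and both formulas extend to $z\in\Omega$. Put
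\[
R(\lambda)=\exp\wt\alpha(\lambda,e),\qquad S(z)=\exp\wt b(z).
\]
Both are positive and locally integrable, and $S$ is homogeneous and $M$-invariant.

The two formulas show that the functions $S\circ\PP(\lambda^{1/2})$ are proportional to one another for $\lambda$ in a subset of $\Ch$ of full measure. Every positive diagonal element is a quotient of two members of that subset. Therefore
\begin{equation}\label{torus}
S\circ\PP(\delta)=\chi(\delta)S\qquad\text{for every positive diagonal }\delta,
\end{equation}
with some $\chi(\delta)>0$.

\medskip\noindent\emph{Step 5: a first-order system.}
By \eqref{red}, the vector field $(\dot y,\dot z)=(z,0)$ annihilates the distribution $\exp F(e,y,z)$ on the set where $y$ is regular. We rewrite this straight-line motion in eigenvalue coordinates, as in the projection method for Calogero--Moser systems \cite{OP}.

Under the submersion $(k,\lambda,z)\mapsto(k\lambda,kz)$, the distribution pulls back to $R(\lambda)S(z)$. The vector field lifts to
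\[
\dot k=kD,\quad\dot\lambda_i=z_{ii},\quad\dot z=-Dz,\qquad
\text{where }D=\sum_{i<j}\frac{2z_{(ij)}\Box(c_i-c_j)}{\lambda_i-\lambda_j}.
\]
Thus, in the sense of distributions on $\Ch\times\Omega$,
\begin{equation}\label{CM}
\sum_i\partial_iR\otimes z_{ii}S+\sum_{i<j}\frac{R}{\lambda_i-\lambda_j}\otimes(N_{ij}-N_{ji})S=0 .
\end{equation}

The functions $z_{ii}S$ are linearly independent. Testing \eqref{CM} in $z$ against a dual family gives
\[
\mathrm dR=R\sum_{i<j}\frac{\omega_{ij}}{\lambda_i-\lambda_j}
\]
with constant one-forms $\omega_{ij}$. So $R$ is smooth and nowhere zero, and the sum is a closed form. The functions $(\lambda_i-\lambda_j)^{-2}$ are linearly independent, so closedness forces $\omega_{ij}=\gamma_{ij}\,\mathrm d(\lambda_i-\lambda_j)$ for some constants $\gamma_{ij}$. We set $\gamma_{ji}=\gamma_{ij}$. Hence
\begin{equation}\label{R}
R(\lambda)\propto\prod_{i<j}(\lambda_i-\lambda_j)^{\gamma_{ij}}.
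\end{equation}

Substituting \eqref{R} in \eqref{CM} and comparing the coefficients of $(\lambda_i-\lambda_j)^{-1}$, we get
\[
(N_{ij}-\gamma_{ij}z_{jj})S=(N_{ji}-\gamma_{ij}z_{ii})S .
\]
By \eqref{N} and \eqref{torus}, composition with $\PP(\delta)$ multiplies the left side by $\chi(\delta)\delta_j^2$ and the right side by $\chi(\delta)\delta_i^2$. So both sides vanish:
\begin{equation}\label{system}
N_{ij}S=\gamma_{ij}z_{jj}S\qquad(i\ne j).
\end{equation}

\medskip\noindent\emph{Step 6: solution of the system.}
We use the following observation. The linear vector fields that multiply a given non-zero distribution by a constant form a Lie algebra, and the constant vanishes on commutators.

\smallskip
(a) \emph{$\Omega$ is not deformable.} Put $m=2$ if $\KK=\R$, and $m=3$ if $\KK=\C$ or $\HH$. Then $m<r$. Fix $i$ and a set $\mathcal I$ of $m$ other indices, and consider the group of congruences
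\[
z\mapsto u^*zu,\qquad u=I+\sum_{j\in\mathcal I}q_jE_{ji},\quad q\in\KK^m.
\]
It fixes $Z=(z_{jk})_{j,k\in\mathcal I}$ and translates $\xi=(z_{ji})_{j\in\mathcal I}$ by $Zq$. So $\Omega$ is the product of the orbit space and $\KK^m$, with $\xi$ as the coordinate on each orbit.

For $j\in\mathcal I$, the field $N_{ij}$ is tangent to the orbits, and by \eqref{N} it equals $\dot\xi=ZE_{jj}\xi$. By Fubini's theorem, \eqref{system} holds on almost every orbit, and there the factor $\gamma_{ij}z_{jj}$ is constant.

If $\KK=\R$ or $\C$, Lemma~\ref{lie} shows that $S$ is $SL(m,\KK)$-invariant in $\xi$, and hence constant on the orbit. If $\KK=\HH$, a diagonal unitary change of coordinates makes $Z$ complex. Then $S$ is invariant under $SL(3,\C)$ acting on $\HH^3=\C^3\oplus\C^3$. This action is transitive on linearly independent pairs, so $S$ is again constant on the orbit.

Thus $S$ is invariant under all elementary congruences. Together with the dilations, these generate a group that is transitive on $\Omega$. Since $S$ is homogeneous, $S\propto\det^\sigma$ for some $\sigma$. Then \eqref{system} gives $\gamma_{ij}=0$.

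\smallskip
(b) \emph{$r=3$ and $d\ge2$.} Where $z_{12}\ne0$, use the coordinates $z_{11},z_{22},z_{12},\det z$ and
\[
\xi=(\xi_1,\xi_2)=(z_{13},\ z_{12}z_{23}/|z_{12}|)\in\KK^2 .
\]
By \eqref{N} and alternativity, $N_{3j}$ is the field $\dot\xi=ZE_{jj}\xi$ for $j=1,2$. Here $Z$ is the real symmetric matrix with entries $z_{11},z_{22},|z_{12}|$.

By Lemma~\ref{lie}, these two fields generate $\mathfrak{gl}(2,\R)$, whose characters are the multiples of the trace. As $\operatorname{tr}ZE_{jj}=z_{jj}$, we get $\gamma_{31}=\gamma_{32}$. By symmetry, all the $\gamma_{ij}$ have a common value $\gamma$. Also, $A\in GL^+(2,\R)$ acting on $\xi$ multiplies $S$ by $(\det A)^\gamma$. It multiplies $J=\pm|z_{12}||\xi_1\wedge\xi_2|$ by $\det A$.

Choose $\sigma$ so that $S_0=S|J|^{-\gamma}\det^{-\sigma}$ is homogeneous of degree zero. By (F2), for each sign of $J$ the function $S_0$ depends only on
\begin{equation}\label{coord}
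z_{11},\ z_{22},\ z_{33},\ |z_{12}|,\ |z_{13}|,\ |z_{23}|,\ \det z .
\end{equation}
By the expansion of $\det z$, an equivalent system of coordinates consists of $Z$, $\det z$ and the Gram matrix of $\xi_1,\xi_2$. In particular, the variables \eqref{coord} range over a connected open subset of $\R^7$.

The group $GL^+(2,\R)$ preserves $S_0$ and is transitive on positive definite Gram matrices. So $S_0$ does not depend on $z_{33},|z_{13}|,|z_{23}|$. Permuting the indices, we see that its derivatives in the first six variables \eqref{coord} vanish. By homogeneity, so does the last one. Thus $S_0$ is constant for each sign of $J$.

\smallskip
(c) \emph{$r=2$.} Put $\gamma=\gamma_{12}$ and define $S_0$ as in (b). For each sign of $J$, it is a function of $(z_{11},z_{22},\det z)$ on a connected open set. In the coordinates $(z_{11},z_{12},\det z)$, the field $N_{21}$ is $z_{11}$ times the Euler field of $z_{12}$. Hence $S_0$ does not depend on $z_{22}$. By symmetry and homogeneity, it is again constant for each sign of $J$.

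\medskip\noindent\emph{Step 7: conclusion.}
We have shown that $R\propto\pi^\gamma$ and $S=C_\pm|J|^\gamma\det^\sigma$, where the constant depends on the sign of $J$. If $\Omega$ is not deformable, then $\gamma=0$ and $J$ is absent.

Insert this into the last expression in \eqref{adm}, with $x+y+z=e$ and $u=e-y$. We have
\[
\pi(T_{y,u}y)=\frac{\pi(u)}{(\det u)^{r-1}},\qquad
\det(T_{y,u}z)=\frac{\det z}{\det u},\qquad
J(T_{y,u}z)=\pm J(\wt g(u)x),
\]
with a fixed sign. By \eqref{Phi} and Lemma~\ref{sym}, $F$ is a combination of the listed functions and of $\log(\det(x+z)/\det(x+y+z))$. The last function is not admissible, because its increment under $x\mapsto2x$ is not a function of $(x,y+z)$, contrary to \eqref{incr}. So its coefficient is zero.
\end{proof}

\begin{theorem}[Characterization for spectral algorithms]\label{main}
Let $w,\wt w$ be spectral algorithms. Let $X,Y$ be independent random variables in $\D$ with almost everywhere positive densities, and assume that the law of $Y$ is $M$-invariant. Define $U,V$ by \eqref{UV}.
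\begin{enumerate}
\item Suppose that $r\ge4$ or $\E=S_3(\R)$. Then $U,V$ are independent if and only if $X\sim\B(p_1+p_3,p_2)$ and $Y\sim\B(p_3,p_1)$ for some $p_i>n/r-1$.
\item Suppose that $r=2$, or that $r=3$ and $d\ge2$. Then $U,V$ are independent if and only if \eqref{new} holds for some $\beta>r-2$, $\theta>0$ and $p_i>\beta(r-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in (2) is Theorem~\ref{direct}. In (1) it is the same computation without $\Psi$.

Conversely, assume \eqref{star}. All four densities are then positive almost everywhere. We first show that $f_X,f_U$ are $K$-invariant and that $f_V$ is $M$-invariant.

Let $\bar f_X,\bar f_U$ be the averages over $K$, and let $\bar f_V$ be the average over $M$. Replace $(x,y)$ by $(kx,ky)$ in \eqref{star} and integrate over $K$. By \eqref{equiv}, the factor $f_Y$ does not change. On the right side, integrating first over the stabilizer of $y$ replaces $f_V$ by $\bar f_V$, and this factor then does not change either. So \eqref{star} also holds for $\bar f_X,f_Y,\bar f_U,\bar f_V$.

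Divide the two equations and put $a(x)=(f_X/\bar f_X)(e-x)$. We get
\begin{equation}\label{pex}
a(\wt w(u)v)=\frac{f_U(u)}{\bar f_U(u)}\cdot\frac{f_V(v)}{\bar f_V(v)}\quad\text{on }\D^2 .
\end{equation}
Given $k\in K$, choose regular $u_j\to e$ for which \eqref{pex} holds for almost all $v$, and whose ordered frames tend to $(kc_1,\dots,kc_r)$. Along a subsequence, $\wt w(u_j)\to k'\in kM$. Hence $a\circ k'$ is proportional to $f_V/\bar f_V$.

All the functions $a\circ k'$ obtained in this way have $K$-average one, so they coincide. The stabilizer of $a$ in $K$ is therefore a closed subgroup that is transitive on $K/M$, and hence on every $K$-orbit in $\D$. So $a=1$, and \eqref{pex} gives the remaining two invariances.

The logarithm of \eqref{star} now extends from $\{x+y+z=e\}$ to an admissible function. It satisfies the hypotheses of Theorem~\ref{FE}, because $f_U$ and $f_V$ are integrable. So \eqref{star} is proportional to \eqref{joint} for some real $\beta,p_i$ and $\theta>0$. In case (1), $\beta=d$ and $\Psi$ is absent. Reversing the computation in Theorem~\ref{direct} identifies $f_X$ and $f_Y$. Their integrability gives the ranges of the parameters, see \eqref{range}.
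\end{proof}

\section{Distributions without invariance}

We now use the freedom in the choice of the algorithm. For a law $\mu$ and a weight $\varrho$, write $\varrho\cdot\mu$ for the probability measure proportional to $\varrho\,\mathrm d\mu$. Put $\FF=\R$ if $\E$ is $S_r(\R)$ or $S_2(\C)$, and $\FF=\C$ otherwise.

\begin{theorem}\label{wild}
On every irreducible symmetric cone of rank $r\ge2$ there exist a homogeneous Borel algorithm $w=\wt w$, a real-linear surjection $\ell\colon\E\to\FF$ with $\ell(e)=0$, and a non-zero polynomial $\rho$, non-negative on $\Omega$, with the following property.

Let $p_1,p_2,p_3>n/r-1$ and $\gamma\ge0$, and let $H>0$ be any bounded Borel function on the unit sphere of $\FF$. If $X,Y$ are independent and
\[
X\sim\rho^{\gamma/2}\cdot\B(p_1+p_3,p_2),\qquad Y\sim|\ell|^\gamma H(\ell/|\ell|)\cdot\B(p_3,p_1),
\]
then $U,V$ are independent and
\[
U\sim\rho^{\gamma/2}\cdot\B(p_1+p_2,p_3),\qquad V\sim|\ell|^\gamma H(-\ell/|\ell|)\cdot\B(p_2,p_1).
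\]
\end{theorem}

\begin{proof}
It suffices to find a skew real-bilinear map $\omega\colon\E^2\to\FF$ with $\omega(e,\cdot)=0$ and
\begin{equation}\label{omega}
\omega(x,w(x)y)=\rho(x)^{1/2}\ell(y).
\end{equation}
Indeed, we then have $\omega(X,e-U)=-\omega(U,e-X)$, that is,
\[
\rho(X)^{1/2}\ell(Y)=-\rho(U)^{1/2}\ell(V).
\]
The four beta laws satisfy \eqref{star} for any algorithms, and by this identity the weights multiply both sides of \eqref{star} by the same function.

In the constructions below, all choices can be made Borel and compatible with dilations. On the null set $\{\rho=0\}$ both sides of \eqref{omega} vanish, and we use any homogeneous spectral algorithm there.

\emph{Rank two, $d\le2$.} Let $I_1$ be the positive quarter turn of the first two coordinates of $\R^{d+1}$, extended by zero. Choose $k_x\in SO(d+1)$ with first two columns $\vec x/|\vec x|$ and $I_1\vec x/|I_1\vec x|$. The resulting spectral algorithm satisfies \eqref{omega} with
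\[
\omega(x,y)=\langle I_1\vec x,\vec y\rangle,\qquad\ell(y)=y_2,\qquad\rho(x)=|I_1\vec x|^2\det x .
\]

\emph{Rank two, $d\ge3$.} Write $\R^{d+1}=\HH\oplus\R^{d-3}$. Let $I_1,I_2$ be the left multiplications by $\mathrm i,\mathrm j$ on $\HH$, extended by zero. These maps are skew, the vectors $\vec x,I_1\vec x,I_2\vec x$ are orthogonal, and $|I_1\vec x|=|I_2\vec x|$. Take these three vectors, normalized, as the first columns of $k_x\in SO(d+1)$. Then \eqref{omega} holds with the same formula for $\rho$ and with
\[
\omega(x,y)=\langle I_1\vec x,\vec y\rangle+\mathrm i\langle I_2\vec x,\vec y\rangle,\qquad\ell(y)=y_2+\mathrm iy_3 .
\]

\emph{The algebra $S_3(\C)$.} Let $e_1$ be the first basis vector of $\C^3$, and put
\[
\omega(x,y)=x_{21}y_{31}-x_{31}y_{21}=\eta^*ye_1,\qquad\eta^*=(0,-x_{31},x_{21}).
\]
The vectors $e_1$ and $\eta$ are orthogonal for the Hermitian form $x$, because $\omega(x,x)=0$. Normalize them and complete them to an $x$-orthonormal basis. Let $A$ be the matrix with these columns, and put $g(x)y=A^*yA$. Then \eqref{omega} holds with $\ell(y)=y_{21}$ and $\rho(x)=x_{11}\,\eta^*x\eta$.

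\emph{The remaining cones.} Let $\Pi$ be the projection onto the upper left corner of size $3$ if $d=2$, and of size $2$ otherwise. Let $w'$ be the algorithm already constructed on that corner.

The Cholesky algorithm $t_x$ is lower triangular, so $\Pi t_x=t'_x\Pi$, where $t'_x$ is the Cholesky algorithm of the corner at $\Pi x$ \cite[Section VI.3]{FK}. By (F1), $(t'_x)^{-1}w'(\Pi x)$ extends to an element $k(x)\in K$, which commutes with $\Pi$. The algorithm $w(x)=t_xk(x)$ then satisfies $\Pi w(x)=w'(\Pi x)\Pi$. Composing $\omega,\ell,\rho$ with $\Pi$ gives \eqref{omega}.
\end{proof}

\begin{remark}\label{rem}
Unless $\gamma=0$ and $H$ is almost everywhere constant, $f_Y$ has no version that is continuous and positive at $e/2$. So it is not of the form \eqref{old} for any algorithms. In particular:
\begin{enumerate}
\item For $\gamma=2$ and $H=1$, all four densities are real-analytic on $\D$ and positive almost everywhere.
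\item For $\gamma=0$, the variables $X$ and $U$ are beta, and all four densities have strictly positive versions. If $\FF=\C$, the law of $Y$ contains an arbitrary function on the circle, even under the restriction $1\le H\le2$.
\item For $r=2$ the algorithm is spectral. So when $r=2$ and $d\ge2$, the $M$-invariance of $Y$ cannot be omitted from Theorem~\ref{main}.
\end{enumerate}
\end{remark}

Finally, we show that the zeros and discontinuities in these examples cannot be avoided. We use the following part of \cite[Theorem 3.5]{KI}.

\begin{theorem}[Ko\l odziejek]\label{KI}
Let $w,\wt w$ satisfy (A)--(C), and let $a,b,\wt a,\wt b$ be continuous functions on $\D$ such that
\begin{equation}\label{info}
a(x)+b(g(e-x)y)=\wt a(y)+\wt b(\wt g(e-y)x)
\end{equation}
for all $(x,y)\in\D_0$. Then, up to additive constants and with $h_i$ as in \eqref{old},
\[
a(x)=h_1(e-x)+h_2(x)+h_3(e-x),\qquad b(x)=h_1(e-w(e)x)+h_3(w(e)x).
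\]
\end{theorem}

\begin{theorem}\label{pos}
Let $w,\wt w$ be homogeneous Borel algorithms. Assume that $X,Y$ are independent, that $U,V$ are independent, and that all four have continuous, strictly positive densities on $\D$. Then $f_X,f_Y$ have the form \eqref{old} for some pair of continuous homogeneous algorithms.
\end{theorem}

\begin{proof}
The logarithm of \eqref{star} is \eqref{info} with continuous functions, valid almost everywhere. Write $g(u)=k(u)\PP(u^{-1/2})$, where $k(u)\in K$ and $k(tu)=k(u)$.

Since $K$ is compact, the left side of \eqref{info} is locally equicontinuous in $y$, and the right side is locally equicontinuous in $x$. Hence both agree almost everywhere with one continuous function $F$ on $\D_0$. The map
\[
u\longmapsto F(e-u,\PP(u^{1/2})\,\cdot\,)-a(e-u)
\]
is continuous from $\D$ to $C(\D)$, and it equals $b\circ k(u)$ for almost every $u$. So it is invariant under dilations and takes values in the compact orbit of $b$. This orbit is homeomorphic to $K_b\backslash K$, where $K_b$ is the stabilizer of $b$.

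The space of rays of $\Omega$ is contractible, so the map lifts to a continuous, dilation-invariant $k'\colon\Omega\to K$. Put $g'(u)=k'(u)\PP(u^{-1/2})$, and construct $\wt g'$ in the same way. With these continuous homogeneous algorithms, \eqref{info} holds everywhere.

It remains to check (C). We have $g'(u)e=k'(u)u^{-1}$. Since $\Omega$ is contractible, the restriction of this map to a $K$-orbit is homotopic to the diffeomorphism $u\mapsto k'(e)u^{-1}$ onto the orbit of the inverses. It therefore has degree one modulo two, and so it is onto. Theorem~\ref{KI} now gives \eqref{old}.
\end{proof}

By Remark~\ref{rem}, on every cone of rank at least two, Theorem~\ref{pos} fails if continuity of the densities is dropped. It also fails if strict positivity is weakened to positivity almost everywhere, even for real-analytic densities.

\begin{thebibliography}{99}
\bibitem{Du} C.~F. Dunkl, Intertwining operators associated to the group $S_3$, \emph{Trans. Amer. Math. Soc.} 347 (1995), 3347--3374.
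\bibitem{DZ} C. Dunkl and K. \.Zyczkowski, Volume of the set of unistochastic matrices of order 3 and the mean Jarlskog invariant, arXiv:0909.0116.
\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.
\bibitem{Gy} Y. Gyotoku, The independence-preserving property and planar web geometry, arXiv:2607.20646.
\bibitem{Ha} F.~R. Harvey, \emph{Spinors and Calibrations}, Academic Press, 1990.
\bibitem{HR} A. Hassairi and O. Regaig, Characterizations of the beta distribution on symmetric matrices, \emph{J. Multivariate Anal.} 100 (2009), 1682--1690.
\bibitem{Jar} A. J\'arai, \emph{Regularity Properties of Functional Equations in Several Variables}, Springer, 2005.
\bibitem{Ja} C. Jarlskog, Commutator of the quark mass matrices in the standard electroweak model and a measure of maximal CP nonconservation, \emph{Phys. Rev. Lett.} 55 (1985), 1039--1042.
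\bibitem{K} B. Ko\l odziejek, Characterization of beta distribution on symmetric cones, \emph{J. Multivariate Anal.} 143 (2016), 414--423; arXiv:1501.02193.
\bibitem{KI} B. Ko\l odziejek, The generalized fundamental equation of information on symmetric cones, arXiv:1501.02575.
\bibitem{LM} K. Lajk\'o and F. M\'esz\'aros, Functional equations stemming from probability theory, \emph{Tatra Mt. Math. Publ.} 44 (2009), 65--80.
\bibitem{LPW} G. Letac, M. Piccioni and J. Weso\l owski, GIG random matrices and a Yang--Baxter extension of the Matsumoto--Yor property, arXiv:2602.12713.
\bibitem{OP} M.~A. Olshanetsky and A.~M. Perelomov, Classical integrable finite-dimensional systems related to Lie algebras, \emph{Phys. Rep.} 71 (1981), 313--400.
\bibitem{SW} V. Seshadri and J. Weso\l owski, Constancy of regressions for beta distributions, \emph{Sankhy\=a} 65 (2003), 284--291.
\bibitem{VM} P. Vivo and S.~N. Majumdar, On invariant $2\times2$ $\beta$-ensembles of random matrices, arXiv:0706.2476.
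\bibitem{Wes} J. Weso\l owski, On a functional equation related to an independence property for beta distributions, \emph{Aequationes Math.} 66 (2003), 156--163.
\end{thebibliography}

\end{document}
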